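\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}

\title{Efficient Robust Constrained Signal Detection\\ up to Constant Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the detection of a Gaussian mean in a known set $K\subset\R^d$ when an adaptive adversary replaces an $\epsilon$ fraction of the $N$ samples. For sign-invariant, exactly $2$-convex bodies, Li and Neykov gave a polynomial-time test that misses the minimax rate by logarithmic factors in $d$, $N$ and the error level. We remove these factors. For $\epsilon$ bounded away from $1/2$, our test detects every signal whose norm exceeds a constant times the sum of the minimax radius and $\epsilon\sqrt{\ln(1/\epsilon)}$. It is deterministic, runs in polynomial time, and uses only a membership oracle for $K$. When the effective dimension is at least a fixed power of $N$, a low-degree lower bound matches the whole boundary, including the second term. The results extend to $\ell_p$ separation, $1\le p<2$, over $p$-convex orthosymmetric bodies, where the existence of an efficient test was open. The main tool is a penalized maximum of a sum of sines, which no single sample can move much and which becomes a concave program after filtering.
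\end{abstract}

\tableofcontents

\section{Introduction}

\subsection*{Robust Mean Testing}

The squared norm of the sample mean gives a rate-optimal test of whether a Gaussian mean in $\R^k$ is zero, but one outlier defeats it. The efficient robust tests of \cite{CHLLN,LN23,LN26} filter the data and then apply this statistic to what remains. That approach has a built-in loss. Removing the $\epsilon N$ genuine samples best aligned with the sample mean already moves the statistic by about $\epsilon\sqrt{k\ln(1/\epsilon)/N}$, while the corresponding term of the lower bound is $\epsilon\sqrt{k/N}$.

\subsection*{Kolmogorov $k$-Width}

If the mean lies in a set $K$, one can project onto $k$ dimensions before testing. The Kolmogorov $k$-width is the worst-case amount of signal lost by the best such projection. An efficient test must find a good projection from oracle access to $K$. In \cite{LN26} this is done through approximate quadratic maximization, at the cost of a further logarithm of $d$.

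\subsection*{Bounded Scores}

We replace the squared norm by a statistic of the form
\[
\max_{\|u\|\le r}\Big\{\frac1N\sum_{i=1}^N\sin\ip{Y_i}{u}-\frac\lambda2\|u\|^2\Big\}.
\]
Linearizing the sine gives back a multiple of the squared norm of the sample mean. With the sine in place, $\epsilon N$ corruptions change the value by at most $2\epsilon$. The difficulty moves to computation, because the objective need not be concave. However, the sine is odd, so the contributions of genuine samples to the Hessian nearly cancel. After filtering, a very small penalty $\lambda$ is therefore enough for concavity.

\subsection{Problem Formulation and Our Contribution}

Let $\tilde Y_i=\mu+\xi_i$, $i\in[N]$, with $\xi_i$ independent $\mathcal N(0,I_d)$. A known noise level $\sigma\ne1$ is handled by rescaling. An adversary who knows $\mu$, the sample and the test replaces at most $m=\lfloor\epsilon N\rfloor$ samples, where $\epsilon\in[0,1/2)$ is known. From the resulting observations $Y_1,\dots,Y_N$ we test
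\begin{equation}\label{eq:problem}
H_0:\ \mu=0\qquad\text{against}\qquad H_1:\ \mu\in K,\ \|\mu\|_p\ge\rho ,
\end{equation}
where $1\le p\le2$ and $\rho>0$. A test is \emph{valid} if both error probabilities are at most $\alpha$ against every adversary. Throughout, $0<\alpha\le1/10$ and $t=\ln(1/\alpha)$.

Li and Neykov \cite{LN26} treat $p=2$ and balanced type-$2$ bodies with a sign-invariant, exactly $2$-convex gauge. Let $D_j$ be the Kolmogorov widths of $K$, and let $k^\star$ be the largest $j\ge0$ with $D_{j-1}^2>\sqrt j\max\{1/N,\epsilon/\sqrt N\}$, where $D_{-1}=\infty$. Their main result is a polynomial-time test that is valid when
\begin{equation}\label{eq:old}
\rho^2\gtrsim \frac{\sqrt{\tilde k}\,t}{N}+\epsilon\sqrt{\frac{\tilde k\ln(N/\alpha)}{N}}+\frac{\epsilon\ln(N/\alpha)}{\sqrt N}+\epsilon^2\ln\frac N\alpha .
\end{equation}
Here $\tilde k$ is a computed dimension with the guarantee $\tilde k\lesssim(k^\star+1)\ln^2d$. For the same bodies, and $\epsilon\le0.49$ say, Theorem~\ref{thm:main} gives a deterministic polynomial-time test that is valid when
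\begin{equation}\label{eq:new}
\rho^2\gtrsim \frac{\sqrt{(k^\star+1)\,t}+t}{N}+\epsilon\sqrt{\frac{k^\star+1}{N}}+\epsilon^2\ln\frac1\epsilon .
\end{equation}
This also improves on the exponential-time test of \cite{LN26}, whose bound contains $\epsilon\sqrt{\tilde k\ln(1/\epsilon)/N}$. Three further points describe the scope of the result.

\begin{enumerate}
\item \emph{Optimality.} Apart from the term $\epsilon^2\ln(1/\epsilon)$, the boundary in Theorem~\ref{thm:main} is minimax up to a constant, uniformly in $K,N,d$ and $\alpha$. That term is necessary for low-degree polynomials when the effective dimension is at least a fixed power of $N$ (Theorem~\ref{thm:lower}).
\item \emph{The unconstrained problem.} If $\rho\gtrsim\epsilon\sqrt{\ln(1/\epsilon)}$, then $N\gtrsim(\sqrt{dt}+t)/\rho^2+d\epsilon^2/\rho^4$ samples suffice in polynomial time (Theorem~\ref{thm:core}). This removes the logarithmic factors from \cite[Theorem~1.6]{CHLLN}.
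\item \emph{Other norms.} Theorems~\ref{thm:main} and~\ref{thm:lower} hold for all $p\in[1,2]$. This answers the question about efficient $\ell_p$ testing for $p<2$ in \cite[Section~5]{LN26}. For $p=1$ it covers every orthosymmetric convex body.
\end{enumerate}

\subsection{Related Work}

For detection without contamination see \cite{IS}, and \cite{JP} for orthosymmetric sets. Working with the set of squared coordinates goes back to \cite{DLM}. Under strong contamination, the unconstrained rate was determined up to logarithms by Narayanan \cite{Nar} and Canonne et al.\ \cite{CHLLN}. The latter also gave an efficient test. Li and Neykov \cite{LN23} extended these results to quadratically convex and $p$-convex sets with known optimal projections. Their paper \cite{LN26} dispenses with that knowledge for $p=2$, using \cite{BLN}; see \cite{Ney} for estimation.

Several of our ingredients are borrowed. Bounded scores are due to Huber \cite{Hub}, and a sine score appears in \cite{And}. The imaginary part of the empirical characteristic function was used to test symmetry in \cite{FM}. Our two filters are variants of the convex program of \cite{DKKLMS} and the Gram-matrix filter of \cite{CHLLN}. Lemma~\ref{lem:ext} is a McShane-type Lipschitz extension, a device used for private mean testing in \cite{CKMUZ}.

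The lower bounds use known methods and are included to calibrate the algorithm. For fixed $\alpha$ the statistical bound is essentially that of \cite{LN23}; our proof tracks $\alpha$ and uses the blowing-up principle \cite{Mar}. The computational bound places the moment-matching construction of \cite{DKS} inside $K$ and applies a standard low-degree calculation \cite{KWB,MW}. The new part of the paper is the efficient test and its analysis.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\circ$ for the entrywise product, and $\one$ for the all-ones vector. Data sets are matrices with one sample per row. The sets of replaced and untouched indices are $\cB$ and $\cG$. A principal submatrix of $G$ is written $G_S$. The letter $C$ and the symbol $\lesssim$ refer to universal constants. Put $\ell(x)=x\ln(e/x)$ on $[0,1]$, with $\ell(0)=0$. This function is increasing and concave, and $x\le\ell(x)\le2\sqrt x$.

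The eigendecompositions and convex feasibility problems in Section~\ref{sec:test} are written as if solved exactly. Solving them to polynomially many bits affects only the constants. Running times are polynomial in $N$, $d$ and the bit length of the input.

\subsection{Organization}

Section~\ref{sec:lin} selects the coordinates on which to test. Section~\ref{sec:sine} develops the deterministic properties of the sine statistic. Section~\ref{sec:test} gives the test and the main theorems, and Section~\ref{sec:disc} discusses what remains open. Appendix~\ref{app:lower} proves the lower bounds and Appendix~\ref{app:def} contains two deferred proofs.

\section{Linear Approximations}\label{sec:lin}

\subsection{Kolmogorov Widths and Detection Radii}

\begin{definition}[PCO body \cite{LN23}]
A compact convex set $K\subset\R^d$ is \emph{$p$-convex orthosymmetric} (PCO) if it is invariant under sign changes of the coordinates and $K^p=\{(|\theta_j|^p)_{j\le d}:\theta\in K\}$ is convex. We assume that $K$ is given by a membership oracle and by radii $0<r_0\le R_0$ with $B(0,r_0)\subset K\subset B(0,R_0)$.
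\end{definition}

Every body considered in \cite{LN26} is PCO with $p=2$. Indeed, for $\theta,\theta'\in K$ and $a\in[0,1]$, exact $2$-convexity shows that the entrywise vector $(a\theta^2+(1-a)\theta'^2)^{1/2}$ has gauge at most one. Note also that decreasing the absolute value of a coordinate never takes a point out of a PCO body.

\begin{definition}[Widths and radii]
Let $D_k=\min_P\max_{\theta\in K}\|\theta-P\theta\|_p$. For $p=2$ the minimum is over all orthogonal projections of rank at most $k$. For $p<2$ it is over coordinate projections of rank at most $k$, as in \cite{LN23}. Put
\[
\eta=\epsilon+\sqrt{t/N},\qquad \gamma_k^2=\eta\sqrt{k/N}+\eta^2,\qquad \bar\gamma_k^2=\gamma_k^2+\epsilon^2\ln(1/\epsilon),
\]
where the last term is zero if $\epsilon=0$. With $\psi(k)=k^{1/p-1/2}\gamma_k$ and $\bar\psi(k)=k^{1/p-1/2}\bar\gamma_k$, define
\[
\rho_\star=\min_{k\ge1}\{D_k+\psi(k)\},\qquad \bar\rho=\min_{k\ge1}\{D_k+\bar\psi(k)\}.
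\]
\end{definition}

The functions $\psi$ and $\bar\psi$ are increasing, so both minima are attained at some $k\le d$. Moreover,
\begin{equation}\label{eq:growth}
\psi(xk)\le x^{1/p}\psi(k),\qquad \bar\psi(xk)\le x^{1/p}\bar\psi(k)\qquad(x\ge1).
\end{equation}
For $p=2$ we have $\bar\rho\asymp\rho_\star+\epsilon\sqrt{\ln(1/\epsilon)}$.

\subsection{A Convex Program for the Projection}

A good coordinate set can be read off from one Euclidean projection onto $K^p$.

\begin{lemma}\label{lem:proj}
Let $b>0$ and let $x$ be the point of $K^p$ nearest to $b\one$. Suppose $\|\hat x-x\|_1\le b/4$, and put $J=\{j:\hat x_j\ge b/2\}$. Then $\|x\|_\infty\le b$ and
\[
|J|\le\frac{4\|x\|_1}b,\qquad \max_{\theta\in K}\|\theta_{J^c}\|_p^p\le4\|x\|_1,\qquad \|x\|_1\le D_k^p+kb\quad\text{for all }k.
\]
\end{lemma}

\begin{proof}
A coordinate of $x$ above $b$ could be lowered to $b$ without leaving $K^p$, so $\|x\|_\infty\le b$. On $J$ we have $x_j\ge b/4$, which bounds $|J|$. Off $J$ we have $x_j\le3b/4$. The optimality condition for $x$ then gives, for each $y\in K^p$,
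\[
\frac b4\sum_{j\notin J}y_j\le\sum_j(b-x_j)y_j\le\sum_j(b-x_j)x_j\le b\|x\|_1 .
\]
The last claim is immediate for coordinate projections. For $p=2$, let $\theta_j=\pm\sqrt{x_j}$ with independent uniform signs. Every orthogonal projection $P$ of rank at most $k$ satisfies $\E\|\theta-P\theta\|^2=\sum_jx_j(1-P_{jj})\ge\|x\|_1-kb$.
\end{proof}

\begin{proposition}\label{prop:J}
A nonempty set $J\subset[d]$ with
\[
\max_{\theta\in K}\|\theta_{J^c}\|_p+\bar\psi(|J|)\le12\bar\rho
\]
can be computed deterministically in polynomial time.
\end{proposition}

\begin{proof}
The body $K^p$ inherits a membership oracle. It lies in $[0,R_0^p]^d$ and contains the simplex $\{y\ge0:\|y\|_1\le r_0^p\}$. A convex function can be weakly minimized over a convex body with a membership oracle and known inner and outer balls, in time polynomial in the input size and the number of digits requested \cite[Theorem~4.3.13]{GLS}. Since $\|y-b\one\|^2$ is strongly convex, this produces the point $\hat x$ of Lemma~\ref{lem:proj}.

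For each $k\in[d]$ apply that lemma with $b=\bar\psi(k)^p/k$. Call the resulting set $J_k$, adding one coordinate if it is empty. Compute
\[
U_k=(4\|\hat x\|_1+b)^{1/p}+\bar\psi(|J_k|).
\]
Since $4\|x\|_1\le4\|\hat x\|_1+b$, the number $U_k$ bounds the left side of the proposition for $J_k$.

Let $V=D_k+\bar\psi(k)$. Then $\|x\|_1\le V^p$ and $b\le V^p$, so the first term of $U_k$ is at most $8V$. Also $|J_k|\le4k(V/\bar\psi(k))^p$, so the second term is at most $4V$ by \eqref{eq:growth}. Output the $J_k$ with the smallest $U_k$.
\end{proof}

\section{The Sine Statistic}\label{sec:sine}

\subsection{Sensitivity and Computation}

Fix $N$ and $\lambda,r>0$. For a family $z=(z_i)_{i\in S}$, $S\subset[N]$, of vectors in a Euclidean space, define
\begin{gather*}
H_z(u)=\frac1N\sum_{i\in S}\sin\ip{z_i}u-\frac\lambda2\|u\|^2,\qquad \Phi(z)=\max_{\|u\|\le r}H_z(u),\\
M_z(u)=\frac1N\sum_{i\in S}\sin\ip{z_i}u\,z_iz_i^\top .
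\end{gather*}
Call $z$ \emph{regular} if $\|M_z(u)\|\le\lambda/2$ whenever $\|u\|\le r$. Since $\nabla^2H_z=-M_z-\lambda I$, a regular family satisfies
\begin{equation}\label{eq:hess}
-\tfrac32\lambda I\preceq\nabla^2H_z(u)\preceq-\tfrac12\lambda I\qquad(\|u\|\le r).
\end{equation}

\begin{lemma}\label{lem:basic}
\emph{(i)} $\Phi(z)$ depends only on the Gram matrix of $z$, and removing one vector changes it by at most $1/N$.

\emph{(ii)} $\Phi$ is $r/\sqrt N$-Lipschitz in the Frobenius norm of $z$.

\emph{(iii)} If $z$ is regular, then $\lceil3\ln(2N)\rceil$ steps of projected gradient ascent from $0$, with step size $2/(3\lambda)$, compute $\Phi(z)$ to within $1/(2N)$.
\end{lemma}

\begin{proof}
For (i), the maximum may be restricted to the span of the $z_i$, and $|\sin|\le1$. For (ii), $|H_z(u)-H_{z'}(u)|\le\frac rN\sum_i\|z_i-z_i'\|$. For (iii), the condition number in \eqref{eq:hess} is $3$, so each step multiplies the optimality gap by at most $2/3$. The initial gap is at most $1$.
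\end{proof}

By (i) we may write $\Phi(G)$ for a positive semidefinite $G$. In high dimension we will lower the diagonal of the Gram matrix, which can destroy semidefiniteness. For an arbitrary symmetric $N\times N$ matrix we therefore set
\[
\Phi^+(G)=\max\{\Phi(G_S)-|S^c|/N:\ S\subset[N],\ G_S\succeq0\},
\]
where $S=\emptyset$ is allowed. This quantity appears only in the analysis.

\begin{lemma}\label{lem:ext}
If $G_S\succeq0$, then $|\Phi^+(G)-\Phi(G_S)|\le|S^c|/N$. Changing one row of $G$ and the corresponding column changes $\Phi^+(G)$ by at most $2/N$.
\end{lemma}

\begin{proof}
By definition $\Phi^+(G)\ge\Phi(G_S)-|S^c|/N$. If also $G_{S'}\succeq0$, comparing both matrices with $G_{S\cap S'}$ gives $\Phi(G_{S'})\le\Phi(G_S)+(|S^c|+|S'^c|)/N$. This proves the first claim. If row $i$ is changed, remove $i$ from an optimal set. The remaining set is admissible for the new matrix, and its objective is smaller by at most $2/N$. The same holds with the two matrices exchanged.
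\end{proof}

\subsection{Response to a Shift}

\begin{lemma}\label{lem:shift}
Let $N$ be even and suppose that $z=(z_i)_{i\in[N]}$ satisfies
\begin{equation}\label{eq:cond}
z\text{ is regular},\qquad\Big\|\frac1N\sum_iz_i\Big\|\le\frac{\lambda r}4,\qquad r^2\Big\|\frac1N\sum_iz_iz_i^\top\Big\|\le\frac18 .
\end{equation}
Then $H_z$ has a unique maximizer $u^*$ on the ball of radius $r$. Let $v$ be a unit vector with $\ip{u^*}v\ge0$, and let $0\le\omega\le1/(4r)$. Obtain $z'$ by adding $2\omega v$ to each $z_i$ with $i>N/2$. Then
\[
\Phi(z')\ge\Phi(z)+\tfrac12\omega h-\lambda h^2\qquad\text{for all }0\le h\le r/2 .
\]
\end{lemma}

\begin{proof}
Uniqueness follows from \eqref{eq:hess}. Optimality and \eqref{eq:hess} give
\[
0\le\ip{\nabla H_z(u^*)}{u^*}\le\ip{\nabla H_z(0)}{u^*}-\tfrac\lambda2\|u^*\|^2 .
\]
As $\nabla H_z(0)=\frac1N\sum_iz_i$, we get $\|u^*\|\le r/2$, and hence $\nabla H_z(u^*)=0$. The point $u=u^*+hv$ lies in the ball, and $H_z(u)\ge\Phi(z)-\lambda h^2$ by \eqref{eq:hess}.

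Put $x_i=\ip{z_i}u$ and $a=2\omega\ip uv$, so that $2\omega h\le a\le1/2$. Using $\cos(x+y)\ge1-x^2-y^2$,
\[
H_{z'}(u)-H_z(u)=\int_0^a\frac1N\sum_{i>N/2}\cos(x_i+y)\,dy\ge a\Big(\frac12-\frac18-\frac18\Big)\ge\frac{\omega h}2 .\qedhere
\]
\end{proof}

\section{Testing Procedures}\label{sec:test}

Until Section~\ref{sec:main} the problem is unconstrained and $k$-dimensional. The clean samples are $\tilde Y_i=\nu+\xi_i\in\R^k$, where $\nu=\omega v$, $\|v\|=1$ and $\omega\ge0$. We write $\bar\gamma=\bar\gamma_k$, $\delta=\sqrt{(k+t)/N}$ and $W=YY^\top-kI_N$.

\subsection{Typical Noise}

\begin{lemma}\label{lem:typ}
There is a universal $C_0$ such that, with $\Lambda=C_0(\sqrt{k(N+t)}+N+t)$, the following holds with probability at least $1-\alpha^2$:
\begin{equation}\tag{G1}
\|\xi\xi^\top-kI_N\|\le\Lambda,\qquad\|\xi v\|^2\le\Lambda,
\end{equation}
and, provided $k,t\le N$,
\begin{align}
&\Big\|\frac1N\sum_i\xi_i\Big\|\le C_0\delta,\qquad\Big\|\frac1N\sum_i\xi_i\xi_i^\top-I\Big\|\le C_0\delta,\tag{G2}\\
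&\Big\|\frac1N\sum_ia_i\xi_i\xi_i^\top\Big\|\le C_0(\delta+\ell(\bar a))\quad\text{for all }a\in[0,1]^N,\text{ where }\bar a=\frac1N\sum_ia_i,\tag{G3}\\
&\sup_{\|u\|\le1}\|M_X(u)\|\le C_0(\delta+\omega+\omega^2)\quad\text{for }X_i=\xi_i\pm\nu\text{ with any signs}.\tag{G4}
\end{align}
\end{lemma}

We call such a $\xi$ \emph{typical}. Property (G4) is the cancellation mentioned in the introduction. The proof is in Appendix~\ref{app:typ}.

\subsection{A Simple Case}

Large signals can be detected by a semidefinite program, for any $\epsilon<1/2$.

\begin{algo}[Screening]\label{alg:screen}
Reject $H_0$ unless there exist $w\in\R^N$ and a symmetric matrix $\Theta$ with
\[
\Theta\succeq ww^\top,\qquad\Theta_{ii}=w_i\ \ (i\in[N]),\qquad\sum_iw_i\ge N-m,\qquad W\circ\Theta\preceq\Lambda I .
\]
\end{algo}

\begin{lemma}\label{lem:screen}
Assume \emph{(G1)}. If $\nu=0$, Algorithm~\ref{alg:screen} does not reject. If it does not reject, then $\omega^2\le8\Lambda/(N(1-2\epsilon)^2)$.
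\end{lemma}

\begin{proof}
If $\nu=0$, take $w$ to be the indicator of $\cG$ and $\Theta=ww^\top$. In general, put $g=\xi v$. The inequality $(a+b)(a+b)^\top\succeq\frac12aa^\top-bb^\top$ and (G1) give
\[
\tilde Y\tilde Y^\top-kI=(\xi\xi^\top-kI)+(\omega\one+g)(\omega\one+g)^\top-gg^\top\succeq\tfrac12\omega^2\one\one^\top-3\Lambda I .
\]
For a feasible pair, $w_i\ge w_i^2$, so $w\in[0,1]^N$. Thus $\operatorname{tr}\Theta\le N$ and $\sum_{i\in\cG}w_i\ge N-2m$. Since $Y$ and $\tilde Y$ agree on $\cG$,
\[
\Lambda N\ge\sum_{i,j\in\cG}W_{ij}\Theta_{ij}\ge\tfrac12\omega^2(N-2m)^2-3\Lambda N.\qedhere
\]
\end{proof}

\subsection{Robust Testing}

Screening has the right order when $\eta$ is bounded below. For the remaining case we assume, through Lemma~\ref{lem:gap}, that
\begin{equation}\label{eq:fine}
N\text{ is even},\qquad\epsilon\le1/4,\qquad t\le N .
\end{equation}
For a family $z$ indexed by a subset of $[N]$, let $z^\flat$ be the family in which the vectors with $i>N/2$ are negated. We compare the statistic on $Y$ with the statistic on $Y^\flat$. Under the null the two clean samples have the same law, so no null distribution has to be computed.

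Let $L\ge16$ be a large universal constant. It is chosen after $C_0,C_1,C_2$, and constants denoted by $C$ do not depend on it in Lemmas~\ref{lem:filter}--\ref{lem:gap}. Define
\[
\begin{array}{c|cccc}
&\Delta&r&F(Y)&\omega_{\max}\\\hline
k\le N&\delta+\ell(\epsilon)&(\delta+\bar\gamma)/(\sqrt L\,\Delta)&\Phi(Y)&C_2\Delta\\
k>N&\sqrt{k/N}&(L\Delta)^{-1/2}&\Phi^+\big(YY^\top-(k-2\Lambda)I\big)&C_2\sqrt\Delta
\end{array}
\]
In both cases put $\lambda=L\Delta$ and $\zeta=\bar\gamma^2/\Delta$.

If $k\le N$, the definitions give $\Delta\le3$, $\bar\gamma\le2\Delta$, $\epsilon\Delta\le\bar\gamma^2$ and $(\delta+\bar\gamma)\sqrt{t/N}\le2\bar\gamma^2$. If $k>N$, they give $\eta\Delta\le\bar\gamma^2\le4\Delta$. Consequently,
\begin{equation}\label{eq:par}
\begin{gathered}
\epsilon\le\zeta,\qquad1/(2N)\le\zeta,\qquad\bar\gamma/\lambda\le r/2\qquad\text{in both cases},\\
r\le3/\sqrt L,\quad r\sqrt{t/N}\le\zeta\quad\text{if }k\le N,\qquad\qquad\Lambda\le4C_0N\Delta,\quad\sqrt{t/N}\le\zeta\quad\text{if }k>N.
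\end{gathered}
\end{equation}

\begin{algo}[Filtering when $k\le N$]\label{alg:low}
Find $w\in[0,1]^N$ with
\[
\sum_iw_i\ge N-m,\qquad\Big\|\frac1N\sum_iw_iY_i\Big\|\le C_1\Delta,\qquad\frac1N\sum_iw_iY_iY_i^\top\preceq(1+C_1\Delta)I .
\]
Reject if there is none. Otherwise return $S=\{i:w_i\ge1/2\}$ and $z=(Y_i)_{i\in S}$.
\end{algo}

\begin{algo}[Filtering when $k>N$]\label{alg:high}
Reject if Algorithm~\ref{alg:screen} does. Start with $S=[N]$ and counters $c_i=0$. While $\|W_S\|>2\Lambda$, do the following.
\begin{enumerate}
\item Take a unit eigenvector $y$ of $W_S$ whose eigenvalue has the largest modulus.
\item Add $\beta y_i^2$ to $c_i$ for each $i\in S$, with the largest $\beta$ that keeps all counters at most $1$.
\item Remove from $S$ every index whose counter equals $1$.
\end{enumerate}
Reject if $|S^c|>5m$. Otherwise return $S$ and vectors $z=(z_i)_{i\in S}$ with Gram matrix $W_S+2\Lambda I$.
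\end{algo}

Each round removes an index, so there are at most $N$ rounds.

\begin{algo}[Polynomial-time test]\label{alg:test}
Run Algorithm~\ref{alg:low} or~\ref{alg:high}, and reject if it does. Otherwise run the gradient ascent of Lemma~\ref{lem:basic}(iii) on $z$ and on $z^\flat$, obtaining values $T$ and $T^\flat$. Reject $H_0$ if and only if $T-T^\flat>22\zeta$.
\end{algo}

The analysis has three parts. Filtering makes the statistic computable, the statistic is stable, and a signal raises its expectation. The first part is proved in Appendix~\ref{app:filter}.

\begin{lemma}\label{lem:filter}
For suitable universal $C_1,C_2$ and all large $L$, the following holds when $\xi$ and $\xi^\flat$ are typical. If $\nu=0$, the filter does not reject. If it does not reject, then $\omega\le\omega_{\max}$, $|S^c|\le5m$, and both $z$ and $z^\flat$ are regular.
\end{lemma}

\begin{lemma}\label{lem:conc}
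Replacing one sample changes $F$ by at most $2/N$. If $X$ has independent Gaussian rows with identity covariance and arbitrary means, then $\Pp(|F(X)-\E F(X)|>3\zeta)\le\alpha^2$.
\end{lemma}

\begin{proof}
The first claim follows from Lemmas~\ref{lem:basic}(i) and~\ref{lem:ext}. If $k\le N$, Lemma~\ref{lem:basic}(ii) and Gaussian concentration \cite[Theorem~5.6]{BLM} bound the probability of a deviation larger than $x$ by $2e^{-Nx^2/(2r^2)}$. If $k>N$, the bounded differences inequality \cite[Theorem~6.2]{BLM} gives $2e^{-Nx^2/2}$. At $x=3\zeta$, \eqref{eq:par} shows that the relevant bound is at most $2e^{-9t/2}\le\alpha^2$.
\end{proof}

\begin{lemma}\label{lem:gap}
If $L$ is large and $104L\bar\gamma\le\omega\le\omega_{\max}$, then $\E F(\tilde Y)-\E F(\tilde Y^\flat)\ge45\zeta$.
\end{lemma}

\begin{proof}
Let $X_i=\xi_i+\nu$ for $i\le N/2$ and $X_i=\xi_i-\nu$ otherwise. Then $X$ has the law of $\tilde Y^\flat$, and $\tilde Y$ is obtained from $X$ by adding $2\nu$ to the second half. We first construct families $z=z(X)$ and $z'$, related as in Lemma~\ref{lem:shift} through a unit vector $v_0$, with $F(X)=\Phi(z)$ and $F(\tilde Y)=\Phi(z')$.

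\emph{Case $k\le N$.} Take $z=X$, $z'=\tilde Y$ and $v_0=v$. Suppose $\xi$ is typical. Since $\omega\le C_2\Delta\le3C_2$, (G4) gives $\|M_z(u)\|\le C\Delta$ on the unit ball. The shifts cancel in the average, so $\|\frac1N\sum_iz_i\|\le C_0\delta$, whereas $\lambda r\ge\sqrt L\delta$. Also $\|\frac1N\sum_iz_iz_i^\top\|\le C$ and $r\le3/\sqrt L$. Hence \eqref{eq:cond} holds and $\omega r\le1/4$, for large $L$.

\emph{Case $k>N$.} Put $x=Xv$, $g=\xi v$ and
\[
G_\perp=XX^\top-xx^\top-(k-2\Lambda)I=\xi\xi^\top-gg^\top-(k-2\Lambda)I .
\]
Whenever $G_\perp\succeq0$, let $z_i\in\R^{1+N}$ consist of $x_i$ followed by the $i$th column of $G_\perp^{1/2}$. Let $v_0$ be the first coordinate vector, and obtain $z'$ by adding $2\omega v_0$ to the second half. The Gram matrices of $z$ and $z'$ are $XX^\top-(k-2\Lambda)I$ and $\tilde Y\tilde Y^\top-(k-2\Lambda)I$. So $F(X)=\Phi(z)$ and $F(\tilde Y)=\Phi(z')$, by Lemma~\ref{lem:ext} with $S=[N]$.

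For typical $\xi$, (G1) gives $0\preceq G_\perp\preceq3\Lambda I$ and $\|x\|^2\le2\Lambda+2N\omega^2$. Therefore $\|\frac1N\sum_iz_iz_i^\top\|\le C\Delta$. This implies $\|M_z(u)\|\le C\Delta$ and $\|\frac1N\sum_iz_i\|\le\sqrt{C\Delta}$. Again \eqref{eq:cond} holds and $\omega r\le1/4$, for large $L$.

\emph{Symmetry.} Let $\mathcal E$ be the event that $z(X)$ is defined and satisfies \eqref{eq:cond}. We have shown that $\Pp(\mathcal E)\ge1-\alpha^2$. Reflect each row of $X$ in the hyperplane $v^\perp$ and exchange the two halves of the sample. This preserves the law of $X$. It changes $z(X)$ by a reordering and an orthogonal map that sends $v_0$ to $-v_0$. It therefore preserves $\mathcal E$ and reverses the sign of $\ip{u^*}{v_0}$. Hence, with probability at least $0.49$, the event $\mathcal E$ holds and $\ip{u^*}{v_0}\ge0$.

In that case Lemma~\ref{lem:shift}, with $h=\bar\gamma/\lambda$, gives
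\[
F(\tilde Y)-F(X)\ge(52L-1)\bar\gamma^2/\lambda\ge51\zeta .
\]
By Lemma~\ref{lem:conc}, the left side is within $6\zeta$ of its expectation with probability at least $0.98$. The two events intersect, which proves the lemma.
\end{proof}

\begin{theorem}\label{thm:core}
For all $k,N\ge1$ and $\epsilon\in[0,1/2)$, there is a deterministic polynomial-time valid test of $\nu=0$ against $\|\nu\|\ge B\bar\gamma_k/(1-2\epsilon)$, where $B\ge1$ is universal.
\end{theorem}

\begin{proof}
If $\epsilon>1/8$ or $t>N/2$, then $\eta\ge1/8$ and $\Lambda/N\lesssim\gamma_k^2$. In this case Algorithm~\ref{alg:screen} works, by Lemmas~\ref{lem:typ} and~\ref{lem:screen}. Otherwise, if $N$ is odd, discard one sample and double $\epsilon$. This increases $\bar\gamma$ by at most a constant factor, and \eqref{eq:fine} holds. Run Algorithm~\ref{alg:test}.

With probability at least $1-4\alpha^2\ge1-\alpha$, both $\xi$ and $\xi^\flat$ are typical, and both $F(\tilde Y)$ and $F(\tilde Y^\flat)$ are within $3\zeta$ of their means. This event does not involve the adversary. Suppose that it holds and that the filter does not reject. Lemmas~\ref{lem:basic}, \ref{lem:ext}, \ref{lem:filter} and~\ref{lem:conc} give
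\[
|T-\Phi(z)|\le\zeta,\qquad|\Phi(z)-F(Y)|\le5\epsilon,\qquad|F(Y)-F(\tilde Y)|\le2\epsilon .
\]
Since $\epsilon\le\zeta$, we obtain $|T-\E F(\tilde Y)|\le11\zeta$. Likewise $|T^\flat-\E F(\tilde Y^\flat)|\le11\zeta$. For $k>N$ this uses that the Gram matrix of $z^\flat$ is $(Y^\flat Y^{\flat\top}-(k-2\Lambda)I)_S$.

If $\nu=0$, the filter does not reject and the two expectations are equal, so the test accepts. If $\omega\ge104L\bar\gamma$, then either the filter rejects, or $\omega\le\omega_{\max}$ and Lemma~\ref{lem:gap} gives $T-T^\flat\ge23\zeta$. Either way the test rejects.
\end{proof}

\subsection{Main Results}\label{sec:main}

\begin{theorem}[Upper bound]\label{thm:main}
Let $1\le p\le2$, let $K$ be a PCO body, and let $\epsilon\in[0,1/2)$. There is a deterministic polynomial-time test that is valid for \eqref{eq:problem} whenever
\[
\rho\ge\frac{C\bar\rho}{1-2\epsilon},
\]
where $C$ is universal. For $p=2$ it suffices that $\rho\ge C\big(\rho_\star+\epsilon\sqrt{\ln(1/\epsilon)}\big)/(1-2\epsilon)$.
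\end{theorem}

\begin{proof}
Compute the set $J$ of Proposition~\ref{prop:J}, which does not depend on the data. Apply Theorem~\ref{thm:core} to these coordinates. Put $B'=B/(1-2\epsilon)$. If $\mu\in K$ and $\|\mu\|_p\ge24B'\bar\rho$, then $\|\mu_J\|_p\ge12B'\bar\rho\ge B'\bar\psi(|J|)$. By H\"older's inequality, $\|\mu_J\|_2\ge|J|^{1/2-1/p}\|\mu_J\|_p\ge B'\bar\gamma_{|J|}$, as required.
\end{proof}

To obtain \eqref{eq:new}, take $p=2$ and $k=k^\star+1$ in the definition of $\bar\rho$. The definition of $k^\star$ gives $D_k^2\le D_{k^\star}^2\le\eta\sqrt{k/N}$.

The next theorem is proved in Appendix~\ref{app:lower}. We write $\Pp_0$ for the uncorrupted null law. The restriction $\rho\le D_0$ in (i) says only that the alternative is nonempty.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $K$ be a PCO body.

\emph{(i)} If $\rho\le\min\{\rho_\star/162,D_0\}$, no valid test exists.

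\emph{(ii)} For each integer $A\ge1$ there is $c_A>0$ with the following property. Let $k$ be the largest integer with $D_{8k}\ge\bar\psi(k)$. Suppose that $k\ge5$, $N\le k^A$ and $\rho\le c_A\bar\rho$. Then either no valid test exists, or there is a law $\mathbb Q$ on data sets such that
\begin{itemize}
\item $\mathbb Q$ is within total variation distance $e^{-\sqrt k}$ of the law of the observations under some prior on $H_1$ and some randomized adversary, and
\item every polynomial $f$ of degree at most $\sqrt k$ in the data satisfies $|\E_{\mathbb Q}f-\E_0f|\le(5/k)\sqrt{\operatorname{Var}_0f}$.
\end{itemize}
\end{theorem}

In particular, for $\epsilon$ bounded away from $1/2$, the efficient test is minimax up to a constant whenever $\bar\rho\lesssim\rho_\star$. This happens, for example, if a dimension $k$ attaining $\rho_\star$ satisfies $\epsilon\ln(1/\epsilon)\lesssim\sqrt{k/N}$.

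\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:core} does not use the geometry of $K$, so it can be combined with any method of approximating widths. Suppose that, for an arbitrary set $K$, one can compute a matrix $0\preceq X\preceq I$ with $\operatorname{tr}X=d-k$ and $\sup_{\theta\in K}\theta^\top X\theta\le h$, as in \cite{LN26}. The eigenvectors of $X$ with eigenvalue at most $1/2$ span at most $2k$ dimensions, and projecting onto them loses at most $2h$ in squared norm. For $\epsilon$ bounded away from $1/2$, Theorem~\ref{thm:core} then gives an efficient test for $\|\mu\|_2^2\gtrsim h+\bar\gamma_k^2$.

Some questions remain. Theorem~\ref{thm:lower}(ii) concerns low-degree polynomials, so it is evidence of hardness and not a bound on all efficient algorithms. If the effective dimension is $N^{o(1)}$ and the term $\epsilon^2\ln(1/\epsilon)$ dominates, our bounds leave a gap of order at most $\sqrt{\ln(1/\epsilon)}$ in the radius. We have not optimized the constants or the dependence on $1-2\epsilon$. Separation in $\ell_p$ for $p>2$, and $\ell_2$ separation over sets that are not quadratically convex, are not settled here.

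\appendix

\section{Lower Bounds}\label{app:lower}

Call $\theta$ \emph{$k$-flat} if its $k$ largest absolute entries are equal. Then $\|\theta\|_\infty\le k^{-1/q}\|\theta\|_q$ for every $q\ge1$, and hence
\begin{equation}\label{eq:flat}
\|\theta\|_2\le k^{1/2-1/p}\|\theta\|_p,\qquad\|\theta\|_4^4\le\|\theta\|_2^4/k .
\end{equation}
Both lower bounds use the prior that gives independent uniform signs to the entries of a flat vector. The first lemma is a variant of \cite[Lemmas~3.1 and~4.3]{LN23}.

\begin{lemma}\label{lem:flat}
If $0<\rho<D_{8k}/8$, then $K$ contains a $k$-flat vector with $\|\theta\|_p=\rho$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:proj} with $b=(2\rho)^p/(2k)$ and $\hat x=x$. If $\|x\|_1\le(2\rho)^p$, then $|J|\le8k$ and $D_{8k}\le8\rho$, a contradiction. So $\|x\|_1>(2\rho)^p$. Lower the $k$ largest entries of $x$ to the smallest among them. This removes mass at most $kb$, leaving at least $(2\rho)^p/2\ge\rho^p$. Take entrywise $p$th roots and scale down.
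\end{proof}

\begin{lemma}\label{lem:info}
If $K$ contains a $k$-flat $\theta$ with $\|\theta\|_p=\rho$ and $\|\theta\|_2\le\gamma_k/4$, no valid test exists.
\end{lemma}

\begin{proof}
Let $\Pp_1$ be the uncorrupted mixture law and $\mathcal L=d\Pp_1/d\Pp_0$. We have $\|\theta\|_2^2\le\frac18\max\{\eta^2,\eta\sqrt{k/N}\}$, so \eqref{eq:flat} gives
\[
\E_0\mathcal L^2=\prod_j\cosh(N\theta_j^2)\le\exp\min\Big\{N\|\theta\|_2^2,\ \frac{N^2\|\theta\|_2^4}{2k}\Big\}\le e^{N\eta^2/8}.
\]
Suppose a valid test exists. Its rejection region contains a compact set $R$ with $\Pp_1(R)\ge0.8$. Let $f(Y)$ be the least number of samples that must be replaced to move $Y$ into $R$. The adversary can force rejection whenever $f\le m$. Thus $\Pp_0(f\le m)\le0.1$, and $\E_0f\ge0.9(m+1)\ge0.9\epsilon N$. By the bounded differences inequality,
\[
\Pp_0(R)=\Pp_0(f=0)\le e^{-2(\E_0f)^2/N}\le e^{-\epsilon^2N}.
\]
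Also $\Pp_0(R)\le e^{-t}\le0.1$, and $\max\{t,\epsilon^2N\}\ge N\eta^2/4$. Hence $\Pp_0(R)\le\min\{0.1,e^{-N\eta^2/4}\}\le\frac13e^{-N\eta^2/8}$. Cauchy--Schwarz now gives $0.64\le\Pp_0(R)\,\E_0\mathcal L^2\le1/3$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:ld}
For each integer $A\ge1$ there is $c_A'\in(0,1]$ such that the following holds. Let $k\ge5$, $N\le k^A$ and $\epsilon N\ge\sqrt k$. Let $\theta\in K$ be $k$-flat with $\|\theta\|_p=\rho$ and $\omega=\|\theta\|_2\le c_A'\epsilon\sqrt{\ln(1/\epsilon)}$. Then a law $\mathbb Q$ as in Theorem~\ref{thm:lower}(ii) exists.
\end{lemma}

\begin{proof}
\emph{Moment matching.} Put $q=4A+8$ and $s=\sqrt{\ln(e/\epsilon)}\ge1$, and note that $\omega\le1$. Let $g$ be standard normal with density $\varphi$. Let $P$ be the polynomial of degree less than $q$ with
\[
\int_{-1}^1P(y)y^j\,dy=s^{-j}\big(\E g^j-\E(g+\omega)^j\big),\qquad0\le j<q .
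\]
The right side vanishes for $j=0$ and is $O_A(\omega/s)$ otherwise. This linear system is invertible and its matrix depends only on $q$. So $\sup_{[-1,1]}|P|\le\epsilon/20$ once $c_A'$ is small. Define
\[
a(x)=\varphi(x-\omega)+s^{-1}P(x/s)\,\mathbf 1\{|x|\le s\}.
\]
On $[-s,s]$ we have $\varphi(x-\omega)\ge e^{-s^2-1}/\sqrt{2\pi}\ge\epsilon/20$. Therefore $0\le a\le2\varphi(\cdot-\omega)$. The function $a$ is a density whose moments of order less than $q$ are standard normal. It is within total variation distance $\epsilon/20$ of $\mathcal N(\omega,1)$, and $\int a^2/\varphi\le4e^{\omega^2}\le11$. In the orthonormal Hermite basis we can thus write $a/\varphi=\sum_ja_jh_j$ with $a_0=1$, $a_j=0$ for $0<j<q$, and $\sum_{j\ge q}a_j^2\le10$.

\emph{The adversary.} Draw $\mu$ from the sign prior and put $v=\mu/\omega$. Let $Q_v$ have density $a$ along $v$ and be independently standard normal on $v^\perp$. Set $\mathbb Q=\E_vQ_v^{\otimes N}$. The adversary maximally couples each sample to $Q_v$, and does nothing if this would need more than $m$ replacements. That exception has probability at most $(e/20)^{\epsilon N}\le e^{-\sqrt k}$, by the Chernoff bound.

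\emph{Low-degree polynomials.} Let $v'$ be an independent copy of $v$, and let $\mathcal L_{\le}$ be the projection in $L^2(\Pp_0)$ of $d\mathbb Q/d\Pp_0$ onto polynomials of degree at most $\sqrt k$. For a standard Gaussian vector $X$ we have $\E_X\,h_i(\ip vX)h_j(\ip{v'}X)=\mathbf 1\{i=j\}\ip v{v'}^j$. Grouping multi-indices by their number $n$ of nonzero entries gives
\[
\E_0\mathcal L_\le^2=\E\sum_{j_1+\dots+j_N\le\sqrt k}\ \prod_{i=1}^Na_{j_i}^2\ip v{v'}^{j_i}\le1+\sum_{1\le n\le\sqrt k/q}(10N)^n\,\E|\ip v{v'}|^{qn}.
\]
By \eqref{eq:flat}, $\ip v{v'}$ is a Rademacher sum of variance at most $1/k$. Khintchine's inequality bounds the last moment by $(qn/k)^{qn/2}\le k^{-(A+2)n}$. So $\E_0(\mathcal L_\le-1)^2\le\sum_{n\ge1}(10/k^2)^n\le25/k^2$. Apply Cauchy--Schwarz to $\E_{\mathbb Q}f-\E_0f=\E_0[(\mathcal L_\le-1)(f-\E_0f)]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
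(i) Let $k$ be the largest positive integer with $D_{8k}\ge\psi(k)$, or $k=1$ if there is none. In both cases $D_{8k+8}<\psi(k+1)$. By \eqref{eq:growth},
\[
\rho_\star\le\psi(k+1)+\psi(8k+8)\le18\psi(k),
\]
so $\rho\le\psi(k)/9$. There is a $k$-flat $\theta\in K$ with $\|\theta\|_p=\rho$. In the first case this follows from Lemma~\ref{lem:flat}. In the second it holds because $\rho\le D_0$ and every vector is $1$-flat. By \eqref{eq:flat}, $\|\theta\|_2\le\gamma_k/9$, and Lemma~\ref{lem:info} applies.

(ii) The same computation gives $\bar\rho\le18\bar\psi(k)$. For small $c_A$, Lemma~\ref{lem:flat} and \eqref{eq:flat} give a $k$-flat $\theta\in K$ with $\|\theta\|_p=\rho$ and $\|\theta\|_2\le18c_A\bar\gamma_k$.

If $\epsilon^2\ln(1/\epsilon)\le\gamma_k^2$, then $\|\theta\|_2\le26c_A\gamma_k$, and Lemma~\ref{lem:info} applies. Otherwise $\|\theta\|_2\le26c_A\epsilon\sqrt{\ln(1/\epsilon)}$ and $\epsilon\ge\epsilon^2\ln(1/\epsilon)>\gamma_k^2\ge\sqrt k/N$. Then Lemma~\ref{lem:ld} applies.
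\end{proof}

\section{Deferred Proofs}\label{app:def}

\subsection{Proof of Lemma~\ref{lem:typ}}\label{app:typ}

We use the following form of \cite[Theorem~II.13]{DS}. If $\Gamma$ is a standard Gaussian $n_1\times n_2$ matrix, then with probability at least $1-2e^{-x^2/2}$,
\begin{equation}\label{eq:DS}
\big|\|\Gamma y\|-\sqrt{n_1}\big|\le\sqrt{n_2}+x\qquad\text{for all unit vectors }y .
\end{equation}
Constants are chosen so that each of the three random steps below fails with probability at most $\alpha^2/3$.

\medskip\noindent\textbf{Bounds (G1) and (G2).} Apply \eqref{eq:DS} with $x=C\sqrt t$ to $\xi^\top$, $\xi v$, $N^{-1/2}\sum_i\xi_i$ and $\xi$. For (G2), and from now on, $k,t\le N$, so $N^{-1/2}\le\delta\le\sqrt2$.

\medskip\noindent\textbf{Bound (G3).} Apply \eqref{eq:DS} to each set of $j$ rows, with $x^2=C(j\ln(eN/j)+t)$. A union bound over the sets and over $j$ gives
\[
\Big\|\frac1N\sum_{i\in S}\xi_i\xi_i^\top\Big\|\lesssim\delta^2+\ell(|S|/N)\qquad\text{for all }S\subset[N].
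\]
For each $y$, the sum $\sum_ia_i\ip{\xi_i}y^2$ is at most the sum of the $\lceil N\bar a\rceil$ largest numbers $\ip{\xi_i}y^2$. Finally, $\ell(\lceil N\bar a\rceil/N)\le\ell(\bar a)+\ell(1/N)\le\ell(\bar a)+2\delta$.

\medskip\noindent\textbf{Bound (G4).} We first bound $M_\xi$ by chaining. Fix $u,u'$ with $\|u-u'\|\le\beta$ and a unit vector $y$. The variables
\[
Z_i=(\sin\ip{\xi_i}u-\sin\ip{\xi_i}{u'})\ip{\xi_i}y^2
\]
are odd functions of $\xi_i$, so they have mean zero. For integers $q\ge2$ and a standard normal $g$, H\"older's inequality gives
\[
\E|Z_i|^q\le2^{q-2}\,\E\big[\ip{\xi_i}{u-u'}^2\ip{\xi_i}y^{2q}\big]\le2^{q-2}\beta^2\,\E g^{2q+2}\le q!\,C^q\beta^2 .
\]
By Bernstein's inequality \cite[Theorem~2.10]{BLM}, $|\frac1N\sum_iZ_i|\le C(\beta\sqrt{x/N}+x/N)$ with probability at least $1-2e^{-x}$.

Let $\mathcal N_j$ be a $2^{-j}$-net of the unit ball with $|\mathcal N_j|\le(3\cdot2^j)^k$ and $\mathcal N_0=\{0\}$. At level $j\ge1$ take $x=Cj(k+t)$. Take a union bound over $j$, over pairs $(u,u')\in\mathcal N_j\times\mathcal N_{j-1}$ at distance at most $3\cdot2^{-j}$, and over $y$ in a $1/4$-net of the sphere. For all these pairs,
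\[
\|M_\xi(u)-M_\xi(u')\|\lesssim2^{-j}\sqrt j\,\delta+j\delta^2 .
\]
Let $j_0$ be the least positive integer with $2^{-j_0}\le\delta^2$. Since $M_\xi(0)=0$, summing over $j\le j_0$ gives $\|M_\xi(u')\|\lesssim\delta+j_0^2\delta^2\lesssim\delta$ for all $u'\in\mathcal N_{j_0}$.

For a general $u$ in the unit ball, choose $u'\in\mathcal N_{j_0}$ with $\|u-u'\|\le\delta^2$. Put $a_i=\frac12|\sin\ip{\xi_i}u-\sin\ip{\xi_i}{u'}|\in[0,1]$. By Cauchy--Schwarz and (G2), $\bar a\lesssim\delta^2$, so $\ell(\bar a)\lesssim\delta$. Then (G3) gives
\[
\|M_\xi(u)-M_\xi(u')\|\le2\Big\|\frac1N\sum_ia_i\xi_i\xi_i^\top\Big\|\lesssim\delta .
\]
Thus $\|M_\xi(u)\|\lesssim\delta$ on the unit ball.

It remains to add the shifts. For $X_i=\xi_i\pm\nu$, $\|u\|\le1$ and a unit vector $y$, (G2) gives
\[
|y^\top(M_X(u)-M_\xi(u))y|\le\frac1N\sum_i\big(\omega\ip{\xi_i}y^2+2\omega|\ip{\xi_i}y|+\omega^2\big)\lesssim\omega+\omega^2 .
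\]
This proves (G4).\qed

\subsection{Proof of Lemma~\ref{lem:filter}}\label{app:filter}

\textbf{Case $k\le N$.} Let $w'\in[0,1]^N$ satisfy $\sum_iw_i'\ge N-2m$, and put $a=\one-w'$. Then $\bar a\le2\epsilon$, so (G3) gives $\|\frac1N\sum_ia_i\xi_i\xi_i^\top\|\lesssim\Delta$. By Cauchy--Schwarz, $\|\frac1N\sum_ia_i\xi_i\|\lesssim\sqrt{\epsilon\Delta}\le\Delta$. Combining this with (G2), we can fix $C_1$ so that, with $b=C_1\Delta$, every such $w'$ satisfies
\begin{equation}\label{eq:stab}
\Big\|\frac1N\sum_iw_i'\xi_i\Big\|\le b,\qquad\Big\|\frac1N\sum_iw_i'\xi_i\xi_i^\top-I\Big\|\le b .
\end{equation}
If $\nu=0$, the indicator of $\cG$ is therefore feasible in Algorithm~\ref{alg:low}.

Now let $\nu$ be arbitrary and let $w$ be feasible. Since $\sum_i(1-w_i)\le m$, we have $|S^c|\le2m$. Let $w'$ equal $w$ on $\cG$ and $0$ on $\cB$. Then \eqref{eq:stab} applies, and $\frac1N\sum_iw_i'\ge1/2$. For every unit vector $y$,
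\[
\frac1N\sum_{i\in\cG}w_i\ip{Y_i}y^2\ge1-b-2b|\ip\nu y|+\tfrac12\ip\nu y^2\ge1-b-2b^2 .
\]
Subtracting this from the second-moment constraint, and using $\Delta\le3$, gives
\begin{equation}\label{eq:bad}
\Big\|\frac1N\sum_{i\in\cB}w_iY_iY_i^\top\Big\|\le2b+2b^2\lesssim\Delta .
\end{equation}
By Cauchy--Schwarz, $\|\frac1N\sum_{i\in\cB}w_iY_i\|\lesssim\sqrt{\epsilon\Delta}\le\Delta$. The first-moment constraint and \eqref{eq:stab} now yield $\omega/2\le2b+C\Delta$. So $\omega\le C_2\Delta$ for a suitable $C_2$.

We turn to regularity. Let $\|u\|\le r\le1$. By (G4), $\|M_{\tilde Y}(u)\|\lesssim\Delta$. To pass from $M_{\tilde Y}$ to $M_z$, we remove the clean terms indexed by $S^c\cup\cB$ and add the observed terms indexed by $S\cap\cB$. The first set has at most $3m$ elements, so (G3) gives
\[
\Big\|\frac1N\sum_{i\in S^c\cup\cB}\tilde Y_i\tilde Y_i^\top\Big\|\le2C_0(\delta+\ell(3\epsilon))+2\omega^2\lesssim\Delta .
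\]
On the second set $w_i\ge1/2$, so \eqref{eq:bad} gives $\|\frac1N\sum_{i\in S\cap\cB}Y_iY_i^\top\|\lesssim\Delta$. Since $|\sin|\le1$, we conclude that $\|M_z(u)\|\le C\Delta\le\lambda/2$ for large $L$. For $z^\flat$, apply (G4) to $\xi^\flat$. The two correction bounds are unchanged by signs.

\medskip\noindent\textbf{Case $k>N$.} Suppose the filter does not reject. Then $|S^c|\le5m$, and Lemma~\ref{lem:screen} gives $\omega^2\le32\Lambda/N\le C_2^2\Delta$ for a suitable $C_2$. The Gram matrices of $z$ and $z^\flat$ have norm at most $4\Lambda$. Hence $M_z$ and $M_{z^\flat}$ have norm at most $4\Lambda/N\le\lambda/2$ for large $L$.

Now let $\nu=0$. Screening does not reject, and $\|W_{S\cap\cG}\|\le\Lambda$ for every $S$ by (G1). Consider a round with $W_Sy=\vartheta y$ and $|\vartheta|=\|W_S\|>2\Lambda$. Restricting this equation to the rows in $\cG$ gives
\[
|\vartheta|\,\|y_\cG\|\le\Lambda\|y_\cG\|+|\vartheta|\,\|y_\cB\| .
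\]
So $\|y_\cG\|\le2\|y_\cB\|$, and $\|y_\cB\|^2\ge1/5$. At least one fifth of each round's total increment therefore goes to counters in $\cB$. It follows that $|S^c|\le\sum_ic_i\le5\sum_{i\in\cB}c_i\le5m$, and the filter does not reject.\qed

\end{document}
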